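# Performative Prediction with Slow Agents: The Exact Sensitivity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the state-dependent model of Li and Wai, a learner runs stochastic gradient descent while strategic agents improve their data by gradient ascent. The learner reaches the performative stable solution if the sensitivity satisfies $\epsilon<\mu/L$ and its steps are small relative to the agents' speed. We ask what happens when the agents are the slower party. The answer is a new threshold, $\epsilon<\mu/(KL)$. The constant $K$ is explicit, and for small response rates $1/K$ tends to $2\sqrt\kappa/(1+\kappa)$, where $\kappa$ is the condition number of the agents' utilities. We prove three results. First, below the threshold, greedy deployment converges almost surely under every schedule in which all agents keep updating. Second, under uniform schedules the mean squared error is $\mathcal O(1/k)$, and neither the step sizes nor the leading constant depend on the mixing time. Third, the threshold is exact: at or above it, one smooth planar instance defeats every no-regret learner under some schedule.

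## 1 Introduction

A deployed model can change the data on which it is later trained. Performative prediction (Perdomo et al., 2020) describes this effect by a map $\theta\mapsto\mathcal D(\theta)$ from models to distributions. A model is *performative stable* if

$$\theta_{PS}=\arg\min_{\theta}\ \mathbb E_{z\sim\mathcal D(\theta_{PS})}[\ell(\theta;z)].$$

Suppose that $\ell$ is $\mu$-strongly convex and $L$-smooth, and that $\mathcal D$ is $\epsilon$-Lipschitz in Wasserstein distance. If the population responds instantly, then $\epsilon<\mu/L$ is the sharp condition for gradient methods to converge (Mendler-Dünner et al., 2020).

Li and Wai (2021) gave the population a memory. In their main example, the *adapted best response*, some of $m$ agents take one gradient step on their own utilities in each round. Their theorem gives an $\mathcal O(1/k)$ rate under the same condition $\epsilon<\mu/L$. However, the step size must be of order at most the inverse mixing time, and the leading constant grows with the mixing time.

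The learner is therefore required to be slower than the agents. Yet a lender can retrain daily while applicants take months to adapt, and in Li and Wai's own experiment only 5 of 18,357 agents move per round. This raises a question: *how much sensitivity can a learner tolerate if nothing is known about when the agents adapt?* Our contributions are as follows.

- We show that $\epsilon<\mu/(KL)$, with $K$ given in (2), ensures almost sure convergence under arbitrary schedules, including adversarial ones. Sensitivity is assumed only for the equilibrium distribution $\mathcal D(\theta)$.
- For uniform schedules we prove a finite-time bound in which the mixing time affects only the transient term.
- We show that the threshold cannot be improved by changing the learning algorithm. When $\mu/(KL)\le\epsilon<\mu/L$, every learner that can fit a motionless population fails under some schedule.

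The model is described in §2 and the results are stated in §3. We outline the proofs in §4 and work through an example in §5. The appendix contains the remaining proofs.

**Related Works.** Brown et al. (2022) analyze retraining when the one-step transition of the population is jointly Lipschitz in the state and the model. Ray et al. (2022) study populations that relax geometrically towards $\mathcal D(\theta)$. Zrnic et al. (2021) show that relative update speeds decide who leads in strategic classification. Farina and Perdomo (2026) prove that no-regret learners produce sequences that are stable on average for the distributions actually encountered. Theorem 3 shows that such learners need not approach $\theta_{PS}$, even when $\epsilon<\mu/L$.

The closest guarantees without timescale separation are dominance conditions, such as those of Bianchi and Dörfler (2024) for feedback optimization and Wang et al. (2025) for partially asynchronous games. These are checked through a Lipschitz constant of the agents' *gradient* with respect to $\theta$. That constant is not controlled by $\epsilon$ and may be infinite under our assumptions. For the utility $-\frac12\langle x-\epsilon\theta,A(x-\epsilon\theta)\rangle$, this route requires $\epsilon<\mu/(\kappa L)$, whereas $K$ is of order $\sqrt\kappa$. For other utilities it can be less restrictive than our worst-case threshold.

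Several of our tools have precedents. The limiting value $(1+\kappa)/(2\sqrt\kappa)$ of $K$ is the constant of the Kantorovich inequality. Zamani et al. (2024, Theorem 5.1) obtain it in a static problem, that of locating the minimizer of a sum of functions. Lemma 2 is a path-length bound of the kind studied by Gupta et al. (2021), and its complex multipliers follow the viewpoint of Ryu et al. (2022). A sum of residuals serves as a potential in push algorithms (Andersen et al., 2006). Removing noise with an auxiliary recursion is standard (Tsitsiklis, 1994).

**Notations.** Norms of vectors are Euclidean, as is the ground cost of the Wasserstein distance $W_1$. Derivatives refer to the first argument. A *state* is a pair $X=(\theta,x)$ with $x=(x_1,\dots,x_m)$, and its norm is $\|X\|=\|\theta\|+\frac1m\sum_i\|x_i\|$.

## 2 Performative Prediction with Adapted Best Responses

The learner holds $\theta\in\mathbb R^d$. Agent $i$ holds $x_i\in\mathbb R^{d'}$ and has utility $U_i(x_i;\theta)$. Define

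$$b_i(\theta)=\arg\max_{y}U_i(y;\theta),\qquad \mathcal D(\theta)=\frac1m\sum_{i=1}^m\delta_{b_i(\theta)},\qquad f(\theta;x)=\frac1m\sum_{i=1}^m\ell(\theta;x_i).$$

The interaction is that of Li and Wai (2021, Example 1), except that the active sets are unrestricted.

> **Algorithm 1: Greedy deployment with adapted best responses**
>
> **Input:** a state $X_0=(\theta_0,x^0)$ and deterministic step sizes $0<\gamma_k\le 1/L$.
>
> **For** $k=0,1,2,\dots$
> 1. A set $\mathcal I_k\subseteq\{1,\dots,m\}$ becomes active. Each $i\in\mathcal I_k$ sets $x_i^{k+1}=x_i^k+\alpha\nabla U_i(x_i^k;\theta_k)$. The other agents stay in place.
> 2. The learner draws a fresh uniform index $i_k$ and observes $z_{k+1}=x_{i_k}^{k+1}$.
> 3. The learner deploys $\theta_{k+1}=\theta_k-\gamma_{k+1}\nabla\ell(\theta_k;z_{k+1})$.

We write $X_k=(\theta_k,x^k)$, and $\mathcal F_k$ for the history before $\mathcal I_k$ is chosen. The sequence $(\mathcal I_k)$ is the *schedule*.

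### 2.1 Examples of Schedules

**Example 1 (Fair schedules).** A schedule is *fair* if almost surely every agent is active infinitely often. It may depend on the whole history. Agents may act at unrelated frequencies, pause for arbitrarily long, or coordinate their timing.

**Example 2 (Uniform schedules).** A schedule is *$p$-uniform* if $\mathbb P(i\in\mathcal I_k\mid\mathcal F_k)=p>0$ for all $i$ and $k$. This includes Li and Wai's random subsets of size $pm$.

## 3 Main Results

We use four assumptions.

**Assumption 1.** Each $\ell(\cdot;z)$ is $\mu$-strongly convex, and $\|\nabla\ell(\theta;z)-\nabla\ell(\theta';z')\|\le L(\|\theta-\theta'\|+\|z-z'\|)$.

**Assumption 2.** Each $U_i(\cdot;\theta)$ is $C^2$ with $\lambda I\preceq-\nabla^2U_i\preceq\Lambda I$, where $\lambda>0$. The gradient $\nabla U_i$ is jointly continuous, and $0<\alpha\le1/\Lambda$.

**Assumption 3.** $W_1(\mathcal D(\theta),\mathcal D(\theta'))\le\epsilon\|\theta-\theta'\|$ for all $\theta,\theta'$, where $\epsilon<\mu/L$.

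**Assumption 4.** Almost surely, $\frac1m\sum_i\|\nabla\ell(\theta_k;x_i^{k+1})-\nabla f(\theta_k;x^{k+1})\|^2\le\sigma^2$ for all $k$.

Assumption 4 follows from Li and Wai's Assumption 3. Indeed, if their constant is $\sigma'$, then $\|\theta_{k+1}-\theta_{PS}\|\le(1-\mu\gamma_{k+1})\|\theta_k-\theta_{PS}\|+\gamma_{k+1}\sigma'$. We may thus take $\sigma=\sigma'(1+\max\{\|\theta_0-\theta_{PS}\|,\sigma'/\mu\})$. We need no condition on a Poisson equation.

Set

$$\rho=L/\mu,\qquad q=\epsilon\rho<1,\qquad\kappa=\Lambda/\lambda,\qquad a=\alpha(\lambda+\Lambda)/2.\tag{1}$$

Exact retraining on $\mathcal D(\theta)$ is a $q$-contraction, so $\theta_{PS}$ exists and is unique. Let $X_{PS}$ be the state with model $\theta_{PS}$ and data $b_i(\theta_{PS})$. The threshold is determined by

$$K=\sqrt{1+\frac{(\kappa-1)^2}{4\kappa(1-a)}},\qquad\text{with }K=1\text{ if }\kappa=1.\tag{2}$$

As $\alpha$ increases from $0$ to $1/\Lambda$, the constant $K$ increases from $(1+\kappa)/(2\sqrt\kappa)$ to $\sqrt{(1+\kappa)/2}$.

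> **Theorem 1.** Let Assumptions 1–4 hold and suppose $qK<1$. If $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$, then $X_k\to X_{PS}$ almost surely under every fair schedule.

No rate is possible in this generality, since agents may pause for as long as they like. For a $p$-uniform schedule, let $h=p\alpha\lambda$. Then $\tau=1/h$ is the agents' relaxation time, which plays the role of the mixing time. Put $\Delta_k=\mathbb E\|X_k-X_{PS}\|^2$ and $c_*=(1-q)/(51\rho)$.

> **Theorem 2.** Let Assumptions 1–4 hold, with a $p$-uniform schedule and non-increasing step sizes. Suppose that either **(a)** $qK<1$, or **(b)** $\mu\gamma_1\le c_*h$. Then for all $0\le n\le k$,
> $$\Delta_k\le C\exp\Big(-c\sum_{j=n+1}^k\min\{\mu\gamma_j,h\}\Big)\Delta_n+C\,\frac{\sigma^2\gamma_{n+1}}{\mu}.\tag{3}$$
> The constants $C,c>0$ depend only on $\rho$, $\kappa$ and the gap, which is $1-qK$ in case (a) and $1-q$ in case (b).

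In both cases the fluctuation term is free of $m$ and $\tau$. In case (a), a constant step chosen without knowing $\tau$ gives $\Delta_k\le\delta$ after $\mathcal O((\tau+1/\delta)\log(1/\delta))$ rounds. The cost of slow agents is thus added to the statistical cost rather than multiplied by it. Diminishing steps give the following bound.

> **Corollary 1.** In case (a), there are $a_0$ and $C'$, depending only on $\rho$, $\kappa$ and $1-qK$, such that $\gamma_k=a_0/(\mu(k+a_0\rho))$ gives, for all $k\ge1$,
> $$\Delta_k\le C'\Big[\frac{\sigma^2}{\mu^2k}+\frac{\tau^2}{k^2}\Big(\Delta_0+\frac{\sigma^2}{\mu^2}\Big)\Big].$$

**On the Necessity of the Threshold.** One agent suffices for the converse. A *learner* is any rule, possibly randomized, that computes $\theta_k$ from $z_1,\dots,z_k$. We call it *consistent* if it fits an agent who stops moving. Precisely, under every deterministic schedule with finitely many updates we require

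$$\frac1k\sum_{j<k}\min\{1,\|\theta_j-\theta^\infty\|\}\to0\quad\text{in probability},$$

where $\theta^\infty$ minimizes $\ell(\cdot;x^\infty)$ and $x^\infty$ is the agent's final position.

Algorithm 1 with $\sum_k\gamma_k=\infty$ is consistent, as are its lazy and averaged versions. So is every learner whose regret is at most $o(k)$ in probability. Indeed, by strong convexity the regret is at least $\frac\mu2\sum_{j<k}\|\theta_j-\theta^\infty\|^2$ minus a finite random constant.

> **Theorem 3.** Fix $\mu\le L$, $\lambda<\Lambda$, $\alpha\le1/\Lambda$ and $\epsilon$ with $1/K\le q<1$. There is a $C^\infty$ instance with $m=1$ and $d=d'=2$ that satisfies Assumptions 1–4 with $\sigma=0$ and has $X_{PS}=0$, for which the following holds whenever $\|x^0\|=1$.
>
> **(a)** For every consistent learner and every $\delta>0$, there is a deterministic fair schedule under which, with probability at least $1-\delta$,
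> $$\inf_k\|x^k\|\ge\tfrac12\qquad\text{and}\qquad\limsup_k\|\theta_k\|\ge\tfrac13.$$
> If $qK>1$, then on the same event $\|x^k\|\to\infty$ and $(\theta_k)$ is unbounded.
>
> **(b)** Let $\Gamma=q-1/K>0$, and run Algorithm 1 with $p=1$ and $\|\theta_0-\rho x^0\|\le\Gamma/(6\kappa)$. If $\mu\gamma_j\ge18\rho\kappa^2h/\Gamma$ for all $j\le k$, then $\|\theta_k\|\ge\frac12(1+\Gamma h/2)^k$.

Theorems 1 and 3(a) answer our question: *a consistent learner can be guaranteed to converge under all fair schedules if and only if $\epsilon<\mu/(KL)$.*

Part (b) needs no adversary. If $q>2\sqrt\kappa/(1+\kappa)$, any fixed step size can produce exponential divergence once $\alpha$ is small. Hence the restriction $\gamma=\mathcal O(1/\tau)$, used by Li and Wai and in Theorem 2(b), is necessary above the threshold and unnecessary below it. Diminishing steps do not prevent a large excursion. With $\gamma_k=1/(Lk^{2/3})$, part (b) applies up to $k$ of order $\tau^{3/2}$, so the error reaches $\exp(\Omega(\sqrt\tau))$ before it decays.

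## 4 Proof Outline

A gradient step does not point straight at the best response. We show that $K$ is the worst ratio of distance travelled to distance gained. The proof then follows path length around the feedback loop. A unit of movement by the learner causes at most $K\epsilon$ units of movement by the agents, which causes at most $qK$ further units by the learner.

The first step is to attach labels to Assumption 3.

**Lemma 1.** For all $\theta,\theta'$, we have $\frac1m\sum_i\|b_i(\theta)-b_i(\theta')\|\le\epsilon\|\theta-\theta'\|$.

Let $\mathcal A$ be the set of symmetric matrices with spectrum in $[\lambda,\Lambda]$. Averaging the Hessian along the segment from $b_i(\theta_k)$ to $x_i^k$ shows that an active agent follows

$$x_i^{k+1}=x_i^k-\alpha A_{i,k}\big(x_i^k-b_i(\theta_k)\big),\qquad A_{i,k}\in\mathcal A.\tag{4}$$

**Lemma 2.** (i) For all $A\in\mathcal A$ and all vectors $e$, we have $\|e-\alpha Ae\|+\|\alpha Ae\|/K\le\|e\|$.

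(ii) If $\kappa>1$, there is $w\in\mathbb C$ with $|w-a|=\alpha(\Lambda-\lambda)/2$ and $|1-w|+|w|/K=1$.

Assume $qK<1$ for the rest of this section. Treat the learner as block $0$ of the state and the agents as blocks $1,\dots,m$. Their *residuals* are

$$r_0(X)=\nabla f(\theta;x)/\mu,\qquad r_i(X)=x_i-b_i(\theta).$$

A *$\delta$-move* of block $j$ subtracts $Gu$ from that block, where $\|u-r_j(X)\|\le\delta$. The gain is $G=gI$ with $0<g\le\mu/L$ if $j=0$, and $G\in\alpha\mathcal A$ otherwise. A move with $\delta=0$ is *exact*. For a set $S$ of blocks, define

$$V_S(X)=\mathbf 1_{\{0\in S\}}\|r_0(X)\|+\frac\nu m\sum_{i\in S\setminus\{0\}}\|r_i(X)\|,\qquad\nu=\frac{2\rho K}{1+qK},\qquad c_0=\frac{1-qK}{1+qK}.$$

We write $V$ when $S$ contains all blocks. By Lemma 1 and $\epsilon<1$, each $V_S$ is $(\rho+\nu)$-Lipschitz.

**Lemma 3.** (i) An exact move $X\to X'$ of a block in $S$ satisfies $V_S(X')\le V_S(X)-c_0\|X'-X\|$.

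(ii) There is a unique state $\Pi_SX$ that agrees with $X$ outside $S$ and has $r_j=0$ for all $j\in S$. It is a limit of exact moves started at $X$, and $c_0\|X-\Pi_SX\|\le V_S(X)$.

In particular,

$$c_0\|X-X_{PS}\|\le V(X)\le(\rho+\nu)\|X-X_{PS}\|.\tag{5}$$

Noise is an obstacle, because stochastic gradient descent typically has infinite path length. Moreover, Lemma 1 controls only an average, and an adversary may activate each agent exactly when that agent is most sensitive. The next lemma shows that these errors do not accumulate.

**Lemma 4.** There is a constant $C_m$, depending only on $m$ and the problem parameters, such that any finite sequence of $\delta$-moves from $Y$ to $X$ satisfies

$$V(X)+\tfrac{c_0}2\|X-Y\|\le V(Y)+C_m\delta.$$

**Proof of Theorem 1.** Run noiseless gradient descent on the actual population:

$$\vartheta_0=\theta_0,\qquad\vartheta_{k+1}=\vartheta_k-\gamma_{k+1}\nabla f(\vartheta_k;x^{k+1}),\qquad\xi_k=\theta_k-\vartheta_k.\tag{6}$$

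For $\gamma\le1/L$, the map $\theta\mapsto\theta-\gamma\nabla f(\theta;x)$ is $(1-\mu\gamma)$-Lipschitz. Given $\mathcal F_k$ and $\mathcal I_k$, the sampled gradient has mean $\nabla f(\theta_k;x^{k+1})$. Therefore

$$\mathbb E[\|\xi_{k+1}\|^2\mid\mathcal F_k]\le(1-\mu\gamma_{k+1})\|\xi_k\|^2+\sigma^2\gamma_{k+1}^2.\tag{7}$$

The process $\|\xi_k\|^2+\mu\sum_{j<k}\gamma_{j+1}\|\xi_j\|^2+\sigma^2\sum_{j>k}\gamma_j^2$ is thus a nonnegative supermartingale, and it converges almost surely. Since $\sum_k\gamma_k=\infty$, we get $\xi_k\to0$.

Let $Y_k=(\vartheta_k,x^k)$. By (4) and Lemma 1, $Y_{k+1}$ is obtained from $Y_k$ by an $(m\epsilon\|\xi_k\|)$-move of each active agent, followed by an exact move of the learner. The agents can be moved one at a time because $r_i$ does not depend on the other agents. Lemma 4 gives, for $k\ge n$,

$$V(Y_k)+\tfrac{c_0}2\|Y_k-Y_n\|\le V(Y_n)+C_m\,m\epsilon\sup_{j\ge n}\|\xi_j\|.$$

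Hence $V(Y_k)$ is bounded and $\limsup_k V(Y_k)\le\liminf_n V(Y_n)$. So $V(Y_k)$ converges, and the same inequality shows that $(Y_k)$ is Cauchy. Its limit $Y$ is also the limit of $(X_k)$.

Agent $i$ infinitely often makes a step of length at least $\alpha\lambda\|r_i(X_k)\|$, so $r_i(Y)=0$. If $r_0(Y)\ne0$, then (6) and $\sum_k\gamma_k=\infty$ would contradict the convergence of $\vartheta_k$. Thus $V(Y)=0$, and $Y=X_{PS}$ by (5). ∎

The constant $C_m$ is exponential in $m$, so Theorem 2 needs a different argument. In Appendix B we use $V$ while the learner is the faster party, and a tracking argument once it is the slower one. For Theorem 3, Appendix C builds a utility whose Hessian turns with $\theta$, so that the agent is always at the equality case of Lemma 2.

## 5 Numerical Illustration

The values below are computed from the formulas; no simulations were run. The table gives the threshold $1/K$ for $q=\epsilon L/\mu$.

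| $\kappa$ | 1 | 2 | 7 | 100 |
|---|---|---|---|---|
| $\alpha\to0$ | 1 | 0.943 | 0.661 | 0.198 |
| $\alpha=1/\Lambda$ | 1 | 0.816 | 0.500 | 0.141 |

Li and Wai's linear utility with quadratic cost has $\kappa=1$, so it keeps the classical threshold under every fair schedule. The same holds for scalar data, since Lemma 2(i) is then true with $K=1$.

For an unstable case, take $\mu=L=\gamma=1$, $\lambda=1$, $\Lambda=7$, $\alpha=1/7$ and $\epsilon=0.8$. Then $K=2$, $|w|=1/2$ and $|1-w|=3/4$. Start the instance of Appendix C at a unit vector $\theta_0=x^0$. If the agent responded exactly, the error would be multiplied by $0.8$ per round. With one gradient step per round, it is multiplied by $3/4+0.8/2=1.15$.

**Conclusions & Limitations.** When the agents' speed is unknown, the tolerable sensitivity depends on the conditioning of their problem as well as the learner's, and (2) gives the exact dependence.

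The threshold is a worst case over utilities, and particular families may tolerate more. Sharpness refers to the Euclidean $W_1$; Li and Wai's $\ell_1$ ground cost gives a stronger assumption, under which Theorems 1 and 2 still apply. We have not treated constrained agents or optimized the constants in (3).

## A Missing Proofs in Section 4

### A.1 Proof of Lemma 1

Each $b_i$ is continuous, since $\lambda\|b_i(\theta')-b_i(\theta)\|\le\|\nabla U_i(b_i(\theta);\theta')\|$. Fix $\theta$. If $\theta'$ is close enough to $\theta$, then for every $i$ the atom of $\mathcal D(\theta)$ nearest to $b_i(\theta')$ is $b_i(\theta)$. Every coupling then costs at least $\frac1m\sum_i\|b_i(\theta')-b_i(\theta)\|$. Assumption 3 gives the claim for such $\theta'$.

For general $\theta'$, consider the set of $t\in[0,1]$ for which the claim holds between $\theta$ and $\theta+t(\theta'-\theta)$. It is closed and contains $0$. By the local claim and the triangle inequality, its maximum cannot be less than $1$. ∎

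### A.2 Proof of Lemma 2

The case $\kappa=1$ is immediate. Otherwise $a<1$. With $\psi=\alpha^2\lambda\Lambda$, we have

$$\Big(\frac{\alpha(\Lambda-\lambda)}2\Big)^2=a^2-\psi,\qquad K^2=\frac{a(a-\psi)}{(1-a)\psi}.$$

Let $\|e\|=1$, $s=\|e-\alpha Ae\|$ and $t=\|\alpha Ae\|$. Then

$$as^2+(1-a)t^2=\|\alpha Ae-ae\|^2+a(1-a)\le a-\psi.$$

By Cauchy–Schwarz,

$$(s+t/K)^2\le(a-\psi)\Big(\frac1a+\frac1{(1-a)K^2}\Big)=1,$$

which proves (i).

For (ii), take $s=1-\psi/a$ and $t=K\psi/a$. These satisfy $s+t/K=1$ and $as^2+(1-a)t^2=a-\psi$. Since $\psi/a=2\alpha\Lambda/(1+\kappa)$ and $1\le K\le(1+\kappa)/2$, we have $t\in[\alpha\lambda,\alpha\Lambda]$. On the circle in (ii), $|w|$ takes every value in this interval, and $a|1-w|^2+(1-a)|w|^2=a-\psi$. Choosing $|w|=t$ therefore gives $|1-w|=s$. ∎

### A.3 Proof of Lemma 3

(i) An exact move of the learner is $\theta'=T(\theta)$, where $T(\theta)=\theta-g\,r_0(\theta,x)$ is $(1-g)$-Lipschitz. Hence

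$$g\|r_0(X')\|=\|T(\theta')-T(\theta)\|\le(1-g)\,g\|r_0(X)\|.$$

So $\|r_0\|$ falls by at least $g\|r_0(X)\|=\|X'-X\|$. By Lemma 1, the agents' terms rise by at most $\nu\epsilon\|X'-X\|$, and $1-\nu\epsilon=c_0$.

In an exact move of agent $i$, Lemma 2 shows that its term falls by at least $(\nu/K)\|X'-X\|$. The term $\|r_0\|$ rises by at most $\rho\|X'-X\|$, and the others are unchanged. Finally, $\nu/K-\rho=\rho c_0\ge c_0$.

(ii) Cycle through $S$ with exact moves and fixed gains. By (i), the total length is at most $V_S(X)/c_0$, so the states converge. The step lengths tend to zero, so the residuals in $S$ vanish at the limit.

Uniqueness is clear if $0\notin S$. If $0\in S$, let $\theta$ and $\theta'$ be the models of two such states. Strong convexity and Lemma 1 give

$$\mu\|\theta-\theta'\|\le\frac Lm\sum_{i\in S\setminus\{0\}}\|b_i(\theta)-b_i(\theta')\|\le L\epsilon\|\theta-\theta'\|.$$

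Thus $\theta=\theta'$, and the states coincide. ∎

### A.4 Proof of Lemma 4

We may assume $\delta>0$. Let $F(X)=V(X)+\frac{c_0}2\|X-Y\|$ and $c=c_0/4$. By Lemma 3, an exact move lowers $F$ by at least $2c$ times its length. Consequently

$$F(\Pi_SX)\le F(X)-2c\|X-\Pi_SX\|.\tag{8}$$

Let $B$ be a common Lipschitz constant of $F$, all $V_S$ and all $r_j$. In this proof, $C$ denotes constants that depend only on $m$ and the problem parameters.

*Step 1: small relative errors are harmless.* Put $\eta=c/((2c+B)\kappa)$. Suppose $Z'$ is obtained from a state $Z$ by subtracting $Gu$ from block $j$. We claim that

$$\|u-r_j(Z)\|\le\eta\|u\|\quad\Longrightarrow\quad F(Z')\le F(Z)-c\|Z'-Z\|.\tag{9}$$

Let $Z''$ result from the exact move with the same gain. Since $\|G\|\|u\|\le\kappa\|Gu\|$, we have $\|Z'-Z''\|\le\kappa\eta\|Z'-Z\|$. Now (9) follows from $F(Z')\le F(Z)-2c\|Z''-Z\|+B\|Z'-Z''\|$.

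*Step 2: a modified potential.* For a large constant $M$, define

$$W(X)=\max_{S}\big\{F(\Pi_SX)+M^{|S|}\delta\big\}.$$

By (8) and $\Pi_\emptyset X=X$, we have $F\le W\le F+M^{m+1}\delta$. It therefore suffices to show that no $\delta$-move increases $W$.

Let $X\to X'$ be a $\delta$-move of block $j$ with vector $u$. Let $S$ attain the maximum at $X'$, and put $t=M^{|S|}\delta\ge\delta$. If $j\in S$, then $\Pi_SX'=\Pi_SX$, so $W(X')\le W(X)$. Assume from now on that $j\notin S$.

*Step 3: the vector $u$ is large.* Comparing $S$ with $\emptyset$ and using (8) gives

$$\|X'-\Pi_SX'\|\le t/(2c).\tag{10}$$

Next compare $S$ with $S^+=S\cup\{j\}$. Since $\Pi_{S^+}\Pi_SX'=\Pi_{S^+}X'$, Lemma 3(ii) gives

$$(M-1)t\le F(\Pi_SX')-F(\Pi_{S^+}X')\le\frac B{c_0}V_{S^+}(\Pi_SX')\le C\|r_j(\Pi_SX')\|.$$

On the other hand, $\|X'-X\|\le\|u\|$, so (10) yields

$$\|r_j(\Pi_SX')\|\le\|r_j(X)\|+B\|u\|+\frac{Bt}{2c}\le C(\|u\|+t).$$

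Hence $\|u\|\ge Nt$, where $N=(M-1)/C-1$ can be made as large as we wish by the choice of $M$.

*Step 4: conclusion.* Suppose first that $\|X'-X\|\ge t/c$. If $N\ge1/\eta$, then (9) applies at $X$, and

$$W(X')\le F(X')+t\le F(X)\le W(X).$$

Suppose instead that $\|X'-X\|<t/c$, and let $Z=\Pi_SX$. Since $V_S(\Pi_SX')=0$, Lemma 3(ii) and (10) give

$$\|X-Z\|\le V_S(X)/c_0\le(B/c_0)\|X-\Pi_SX'\|\le Ct.$$

So $\|u-r_j(Z)\|\le\delta+BCt\le\eta\|u\|$ once $N$ is large. Let $Z'$ be $Z$ with $Gu$ subtracted from block $j$. Then $Z'$ agrees with $X'$ outside $S$, so $\Pi_SZ'=\Pi_SX'$. By (8) and (9),

$$F(\Pi_SX')\le F(Z')\le F(Z)=F(\Pi_SX).$$

Again $W(X')\le W(X)$. The lemma follows with $C_m=M^{m+1}$. ∎

## B Proofs of Theorem 2 and Corollary 1

Here $C$ denotes constants with the dependence stated in Theorem 2. Write $g=\mu\gamma_{k+1}$ and $v=\sigma^2\gamma_{n+1}/\mu$, and note that $g,h\le1$.

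The step sizes are non-increasing, so the rounds after $n$ consist of a phase with $g>c_*h$ followed by a phase with $g\le c_*h$. The first phase is empty in case (b). It suffices to prove (3) within each phase, since the two bounds compose.

### B.1 Auxiliary Estimates

**Lemma 5.** Let $H,s\ge0$ be $\mathcal F_k$-measurable and let $\eta>0$. Suppose that $0\le H'\le H-R+Q$, where $0\le R\le H$ and $0\le Q\le s$. If $\mathbb E[R\mid\mathcal F_k]\ge\eta H$ and $\mathbb E[Q\mid\mathcal F_k]\le\eta s$, then

$$\mathbb E[H'^2\mid\mathcal F_k]\le(1-\eta/2)H^2+3\eta s^2.$$

*Proof.* We have $H'^2\le H^2-HR+2HQ+sQ$. Take conditional expectations and use $2Hs\le H^2/2+2s^2$. ∎

In each phase we use a proxy $\vartheta_k=\theta_k-\xi_k$, where $\xi_n=0$ and $\xi$ satisfies (7). By induction, $\mathbb E\|\xi_k\|^2\le v$ for all $k\ge n$. The error caused by agents responding to $\theta_k$ instead of $\vartheta_k$ is bounded by

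$$Q_k=\frac{\alpha\Lambda}m\sum_{i\in\mathcal I_k}\|b_i(\theta_k)-b_i(\vartheta_k)\|.$$

By Lemma 1,

$$Q_k\le\|\xi_k\|,\qquad\mathbb E[Q_k\mid\mathcal F_k]\le h\kappa\|\xi_k\|.\tag{11}$$

### B.2 The Phase $g>c_*h$

Here $qK<1$. Use the proxy (6), restarted at $\vartheta_n=\theta_n$, and put $Y_k=(\vartheta_k,x^k)$. Let $\widehat Y$ be obtained from $Y_k$ by exact moves of the active agents with gains $\alpha A_{i,k}$, followed by an exact move of the learner with gain $g$. Since $L\gamma_{k+1}\le1$, we have $\|Y_{k+1}-\widehat Y\|\le2Q_k$.

Let $l$ be the total length of the agents' exact moves. Then $\mathbb E[l\mid\mathcal F_k]\ge\frac hm\sum_i\|r_i(Y_k)\|$. The learner's exact move has length at least $g\|r_0(Y_k)\|-g\rho l\ge g\|r_0(Y_k)\|-l$. The combined length is therefore at least $\frac12(l+g\|r_0(Y_k)\|)$.

By Lemma 3, the decrease $R=V(Y_k)-V(\widehat Y)$ lies in $[0,V(Y_k)]$ and satisfies

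$$\mathbb E[R\mid\mathcal F_k]\ge c_1hV(Y_k),\qquad c_1=\tfrac{c_0}2\min\{c_*,1/\nu\}.$$

Also $V(Y_{k+1})\le V(Y_k)-R+2(\rho+\nu)Q_k$. By (11), Lemma 5 applies with $\eta=c_1h$ and $s=2(\rho+\nu)\kappa\|\xi_k\|/c_1$, and gives

$$\mathbb EV(Y_{k+1})^2\le(1-c_1h/2)\,\mathbb EV(Y_k)^2+Chv.$$

Iterating, and using (5) and $\|X_k-Y_k\|=\|\xi_k\|$, proves (3) in this phase.

### B.3 The Phase $g\le c_*h$

Here we use only $\beta:=1-q>0$. Define $\xi_n=0$ and

$$\xi_{k+1}=(1-g)\xi_k-\gamma_{k+1}\big(\nabla\ell(\theta_k;z_{k+1})-\nabla f(\theta_k;x^{k+1})\big).$$

Then (7) holds, and $\vartheta_{k+1}=\vartheta_k-\gamma_{k+1}\nabla f(\theta_k;x^{k+1})+g\xi_k$. Put

$$y_k=\|\vartheta_k-\theta_{PS}\|,\qquad e_k=\frac1m\sum_i\|x_i^k-b_i(\vartheta_k)\|,\qquad\hat e_k=\frac1m\sum_i\|x_i^{k+1}-b_i(\vartheta_k)\|.$$

By (4), $\hat e_k\le e_k-\frac{\alpha\lambda}m\sum_{i\in\mathcal I_k}\|x_i^k-b_i(\vartheta_k)\|+Q_k$. Lemma 5 with $\eta=h$ and $s=\kappa\|\xi_k\|$ gives

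$$\mathbb E\hat e_k^2\le(1-h/2)\,\mathbb Ee_k^2+3h\kappa^2v.\tag{12}$$

The mean distance from $x^{k+1}$ to the equilibrium data is at most $\hat e_k+\epsilon y_k$. Comparing with a gradient step on the equilibrium data, we obtain

$$y_{k+1}\le(1-\beta g)y_k+\rho g(\hat e_k+2\|\xi_k\|),\qquad\|\vartheta_{k+1}-\vartheta_k\|\le\rho g(2y_k+\hat e_k+2\|\xi_k\|).$$

By Lemma 1 and $\epsilon\rho<1$, the second bound implies $e_{k+1}\le\hat e_k+g(2y_k+\hat e_k+2\|\xi_k\|)$. Let $D=2\rho^2/\beta$. Convexity and Young's inequality, together with $g\le c_*h$, yield

$$y_{k+1}^2\le(1-\beta g)y_k^2+Dg(\hat e_k^2+4\|\xi_k\|^2),\tag{13}$$

$$e_{k+1}^2\le(1+h/8)\hat e_k^2+81c_*^2h\,(y_k^2+\hat e_k^2+\|\xi_k\|^2).\tag{14}$$

Set $\Phi_k=\mathbb Ey_k^2+(8D\mu\gamma_{k+1}/h)\,\mathbb Ee_k^2$. The choice of $c_*$ gives $648Dc_*^2\le\beta/2$, $81c_*^2\le1/8$ and $\beta g/2\le h/8$. Using $\gamma_{k+2}\le\gamma_{k+1}$ and (12)–(14), we get

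$$\Phi_{k+1}\le\Big(1-\frac{\beta g}2\Big)\mathbb Ey_k^2+\frac{8Dg}h\Big(1+\frac{3h}8\Big)\mathbb E\hat e_k^2+Cgv\le\Big(1-\frac{\beta g}2\Big)\Phi_k+Cgv.$$

Since $\Phi_n\le C\Delta_n$, it follows that

$$\mathbb Ey_k^2\le CB_k,\qquad\text{where }B_k=\Delta_n\prod_{j=n+1}^k(1-\beta\mu\gamma_j/2)+v.$$

Now (12) and (14) give $\mathbb Ee_{k+1}^2\le(1-h/4)\mathbb Ee_k^2+C_2hB_k$ for some constant $C_2\ge1$. We have $B_{k+1}\ge(1-h/8)B_k$ and $\mathbb Ee_n^2\le\Delta_n$, so by induction $\mathbb Ee_k^2\le8C_2B_k$. Finally, $\|X_k-X_{PS}\|\le2y_k+e_k+\|\xi_k\|$. This proves (3). ∎

### B.4 Proof of Corollary 1

Take $n=\lfloor k/2\rfloor$ in (3). For $k\ge a_0\rho$, the sum in the exponent is at least $\min\{a_0/4,hk/2\}$. Since $\tau\ge1$, we can choose $a_0$ and then $C_3\ge\max\{2,a_0\rho\}$ so that

$$\Delta_k\le\frac1{18}\Delta_{\lfloor k/2\rfloor}+\frac{2Ca_0\sigma^2}{\mu^2k}\qquad\text{for }k\ge C_3\tau.$$

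Let $E_k$ be the bracket in the corollary. For $k<C_3\tau$, (3) with $n=0$ gives $\Delta_k\le CC_3^2E_k$. Since $E_{\lfloor k/2\rfloor}\le9E_k$ for $k\ge2$, induction gives the claim with $C'=\max\{CC_3^2,4Ca_0\}$. ∎

## C Proof of Theorem 3

**The instance.** Identify $\mathbb R^2$ with $\mathbb C$. Take $w$ from Lemma 2(ii), and note that $\alpha\lambda\le|w|\le\alpha\Lambda$. Choose a unit $\omega\in\mathbb C$ such that $\omega w$ has the same argument as $1-w$. With $\Gamma=q-1/K\ge0$, the number $\zeta=1-w+q\omega w$ satisfies

$$|\zeta|=|1-w|+q|w|\ge1+\Gamma\alpha\lambda,\qquad|\zeta-1|\le2\alpha\Lambda.\tag{15}$$

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ on $[1/4,\infty)$. For a unit $\omega'\in\mathbb C$ chosen below, let $P_\theta$ be the orthogonal projection onto the real line through $\omega'\theta$. Define

$$\ell(\theta;z)=\frac\mu2|\theta|^2-L\langle\theta,z\rangle,\qquad U(x;\theta)=-\frac12\big\langle x-\epsilon\omega\theta,\ A(\theta)(x-\epsilon\omega\theta)\big\rangle,$$

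$$A(\theta)=\lambda I+(\Lambda-\lambda)\chi(|\theta|)P_\theta.$$

The best response is $\epsilon\omega\theta$, and $\ell(\cdot;x)$ is minimized at $\rho x$. Assumptions 1–4 hold with $\sigma=0$, and $X_{PS}=0$.

For $|\theta|\ge1/4$, the formula for a reflection in the plane gives

$$\alpha A(\theta)e=ae+\tfrac12\alpha(\Lambda-\lambda)\,(\omega'\theta/|\theta|)^2\,\bar e.$$

At $\theta=\rho x$ the agent's residual is $e=(1-q\omega)x$. This expression then equals

$$\Big(a+\tfrac12\alpha(\Lambda-\lambda)\,\omega'^2\,\frac{1-q\bar\omega}{1-q\omega}\Big)e.$$

Choose $\omega'$ so that the bracket equals $w$. An update at $\theta=\rho x$ then sends $x$ to $x-we=\zeta x$.

Now suppose that $|x|\ge1/2$ and $|\theta-\rho x|\le|x|/2$. Both $\theta$ and $\rho x$ have modulus at least $1/4$. The norm $\|P_\theta-P_{\rho x}\|$ is the sine of the angle between them, which is at most $|\theta-\rho x|/(\rho|x|)$. The updated position $x'$ therefore satisfies

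$$|x'-\zeta x|\le\alpha\|A(\theta)-A(\rho x)\|\,|1-q\omega|\,|x|+\alpha\Lambda\epsilon|\theta-\rho x|\le3\alpha\Lambda|\theta-\rho x|.\tag{16}$$

**Part (a).** We choose the update rounds $k_1<k_2<\cdots$ recursively. Given $k_1,\dots,k_{n-1}$, consider the schedule with only those updates. By consistency and bounded convergence, there is a later deterministic round $k_n$ with

$$\mathbb P\big(|\theta_{k_n}-\rho x^{k_n}|>2^{-n}/6\big)\le2^{-n}\delta.$$

Updates in rounds $k_n$ and later do not affect the law of $(\theta_{k_n},x^{k_n})$. Hence, under the full schedule and with probability at least $1-\delta$, we have $|\theta_{k_n}-\rho x^{k_n}|\le2^{-n}/6$ for all $n$.

On this event, (15), (16) and induction show that $|x^k|\ge1/2$ for all $k$, and that

$$|x^{k_{n+1}}|\ge|\zeta|\,|x^{k_n}|-2^{-n-1}.$$

It follows that $|\theta_{k_n}|\ge|x^{k_n}|-1/12\ge1/3$. If $qK>1$, the $n$th update increases $|x|$ by at least $(|\zeta|-1)/2-2^{-n-1}$. Then $|x^k|\to\infty$ and $|\theta_{k_n}|\to\infty$.

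**Part (b).** Here $h=\alpha\lambda$. Let $\eta=\Gamma/(6\kappa)\le1/6$, and suppose that $|x|\ge1$ and $|\theta-\rho x|\le\eta|x|$. By (15) and (16),

$$|x'|\ge(1+\Gamma h/2)|x|,\qquad|x'-x|\le3\kappa h|x|.$$

With $g=\mu\gamma$, the learner's update satisfies $\theta'-\rho x'=(1-g)(\theta-\rho x')$. The hypothesis on the step size says that $g\eta\ge3\rho\kappa h$. Hence

$$|\theta'-\rho x'|\le(1-g)\eta|x|+3\rho\kappa h|x|\le\eta|x|\le\eta|x'|.$$

Both conditions are thus preserved. By induction, $|\theta_k|\ge|x^k|/2\ge\frac12(1+\Gamma h/2)^k$. ∎

**Remark.** Non-convergence in (a) persists under Li and Wai's uniform bound on the gradient noise. Replace $z$ in the loss by its projection onto the disc of radius $2$. Choose $\omega$ so that $|\zeta|=1$, which is possible because $\big||1-w|-q|w|\big|\le1\le|1-w|+q|w|$. The proof of (a) then keeps $1/2\le|x^k|\le3/2$, where the projection has no effect.
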